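# Simultaneous inference for the difference of two mean functions under additive outliers with a common unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Confidence bands centred at M-estimators can miss the mean function when the curves are skewed or the outliers are asymmetric. We consider two samples of curves corrupted by additive outliers. At each design point the outliers are independent of the clean curves and have the same unknown distribution in both samples. No symmetry is assumed, and the outliers need no moments. Given a bound on the deviation of the clean curves from their means, we construct a simultaneous confidence band for the difference of the mean functions that has finite-sample coverage for every outlier distribution. Suppose that each measurement is uncorrupted with probability at least $p>0$. For large $n$, the width is then at most $n^{-1/2}$ times a power of $1/p$ and a complexity factor, although the band does not use $p$. The factor is $O(\sqrt{\log N})$ for $N$ design points, and it is bounded for Hölder curves with peak, bump or step outliers. If the clean curves have only a known bound on the $q$-th moment, $q>1$, the rate becomes $n^{-(q-1)/(2q)}$. Both rates are optimal in $n$. The proof rests on a Bernstein inequality for entire functions weighted by an arbitrary characteristic function.

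**Keywords** Confidence band · Functional data analysis · Additive outliers · Two-sample problem · Characteristic function · Bernstein inequality

## 1 Introduction

Comparing the mean functions of two populations is a basic task of functional data analysis. When the curves have enough moments, it can be carried out with the simultaneous confidence band (SCB) of Cao et al. (2012). Recorded curves, however, often contain peaks, bumps, steps or very heavy-tailed measurement errors, and a few of these can ruin a least-squares band. Lima et al. (2019) therefore proposed one- and two-sample bands built on a B-spline M-estimator. They proved consistency and pointwise asymptotic normality of the estimator, and studied the bands by simulation. Optimal rates for M-type location estimators were obtained by Kalogridis and Van Aelst (2023).

These results assume that the errors have zero expected score, which is in practice a symmetry assumption. Without it an M-estimator converges to a different location functional. Shao and Yao (2023) pointed this out and adopted that functional as the target. The question behind this literature thus remains. Can the mean function itself be inferred, at the usual rate, when a fixed proportion of the curves are outliers?

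Under unrestricted contamination the answer is negative, because the mean is not identified. Even for Gaussian data, an honest interval cannot be shorter than $(\log n)^{-1/2}$ in order when the contamination proportion is unknown (Luo and Gao 2026). For Gaussian data with additive outliers the corresponding bound is $n^{-1/4}$ (Wang et al. 2026). A second sample changes the problem if it is exposed to the same outliers, as when both groups are measured by one instrument. The closest earlier work in this setting is Diakonikolas et al. (2023). They consider scalar data whose common noise vanishes with probability $p$, while the clean variables have standard deviation at most $M$. They estimate the difference of the means to within $O(\epsilon M)$ from about $\epsilon^{-5}(C/p)^{2/\epsilon}$ observations, which is a logarithmic rate of convergence.

The difficulty is that none of the three distributions involved is identified. In addition, once $p\le 1/2$, the characteristic function of the outliers may vanish on whole intervals, placed anywhere, so one cannot divide by it.

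This paper makes three contributions. First, we construct a band with finite-sample coverage for every common outlier distribution and arbitrary dependence within curves. It requires a bound on the spread of the clean curves. For bounded Hölder curves with peak, bump or step outliers its width is of order $n^{-1/2}$, with no logarithmic factor, for every outlier proportion below one. Second, we prove lower bounds that identify when this rate is possible. In the setting of Diakonikolas et al. (2023) we reduce the sample size to $\epsilon^{-4}$ times a power of $1/p$, and the exponent $4$ is optimal. Third, we prove the analytic inequality on which the upper bounds depend. Its constant depends on the outlier distribution only through $p$, and does so polynomially.

Several ingredients have earlier sources. Eliminating an unknown common convolution factor by a cross-relation comes from blind channel identification (Xu et al. 1995). Contrasts built from characteristic functions were used for deconvolution with unknown noise by Gassiat et al. (2022), and for symmetric noise by Delaigle and Hall (2016). Our inequality is related to the Logvinenko–Sereda theorem (Kovrijkine 2001), and its proof sums the sizes of gaps over scales in the spirit of Benedicks (1980).

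Section 2 presents the model, the band and its properties. Section 3 contains the lower bounds, Sect. 4 two applications, and Sect. 5 a discussion. All proofs are in the Appendix.

## 2 Proposed methods

### 2.1 Model

For $d=1,2$ we observe $n_d$ curves at the points of $\mathcal X=\{j/N:1\le j\le N\}$, and we put $n=\min(n_1,n_2)\ge2$. The model curves are

$$Y^*_{di}(x)=m_d(x)+\eta_{di}(x)+O_{di}(x),\qquad 1\le i\le n_d. \tag{1}$$

Here $m_d$ is the mean function of the clean curves, $\eta_{di}$ is the subject-specific variation, and $O_{di}$ collects outliers and noise. The observed curves $Y_{di}$ equal $Y^*_{di}$, or are close to them as specified in (A3) below. The target is $\Delta=m_1-m_2$.

Within each population the subjects are independent and identically distributed, and we drop the index $i$ for a generic subject. Nothing is assumed about the dependence within a curve or between the two samples. We use the following assumptions, for all $x\in\mathcal X$ and $d=1,2$.

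(A1) $\mathbb E\eta_d(x)=0$ and $|\eta_d(x)|\le B$, where $B>0$ is known.

(A2) $O_d(x)$ is independent of $\eta_d(x)$, and its distribution $\mu_x$ does not depend on $d$.

(A3) $\mathbb E\min\{2,|Y_d(x)-Y^*_d(x)|/B\}\le\tau$, where $\tau\ge0$ is known.

The main case is $\tau=0$. Positive $\tau$ is used later for unbounded curves and for presmoothing. The distributions of $\eta_1$ and $\eta_2$ may differ and may be skewed, and the mean functions are unrestricted.

Let $\varphi_G$ be the characteristic function of a distribution $G$. The concentration function of $\mu$ is

$$Q(\mu;\sigma)=\sup_{y}\mu([y,y+\sigma]).$$

If a measurement is an outlier with probability at most $\varepsilon$ and is otherwise left unchanged, then $Q(\mu_x;0)\ge1-\varepsilon$. Throughout, $C$, $c$ and $a$ are positive absolute constants unless a dependence is indicated. They may change from line to line.

### 2.2 Construction of the band

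For $R>0$ and a complex function $g$ on the line, define

$$w_R(u)=\frac{2R}{\pi(1+R^2u^2)^2},\qquad \|g\|_R^2=\int|g(u)|^2w_R(u)\,du,$$

and write $\|\cdot\|=\|\cdot\|_B$. The weight $w_B$ is a probability density with second moment $B^{-2}$. Hence the functions $\Phi(y):u\mapsto e^{iuy}$ satisfy

$$\|\Phi(y)\|=1,\qquad \|\Phi(y)-\Phi(y')\|\le\min\{2,|y-y'|/B\}. \tag{2}$$

Let $\hat\varphi_{dx}=n_d^{-1}\sum_i\Phi(Y_{di}(x))$, and let $\mathcal G$ be the set of mean-zero distributions on $[-B,B]$. Adding the clean variation of each population to the observations of the other produces two distributions that differ only by the shift $\Delta(x)$. This suggests the statistic

$$T_x(\theta)=\min_{G_1,G_2\in\mathcal G}\big\|\hat\varphi_{1x}\,\varphi_{G_2}-\Phi(\theta)\,\hat\varphi_{2x}\,\varphi_{G_1}\big\|. \tag{3}$$

The minimum is attained because $\mathcal G$ is weakly compact. For fixed $\theta$, the squared norm is a convex quadratic function of $(G_1,G_2)$.

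> **Algorithm 1: Simultaneous confidence band for $\Delta$**
>
> **Input:** the two samples, $B$, $\tau$ and $\alpha\in(0,1)$.
>
> 1. With independent random signs $\xi_i$, compute $\hat R_d=\mathbb E_\xi\max_{x\in\mathcal X}\|n_d^{-1}\sum_i\xi_i\Phi(Y_{di}(x))\|$ for $d=1,2$.
> 2. Set $\hat c_d=2\hat R_d+\{18\log(2/\alpha)/n_d\}^{1/2}$ and $\hat c=\hat c_1+\hat c_2+2\tau$.
>
> **Output:** for each $x\in\mathcal X$, the smallest closed interval $\hat C(x)$ containing $\{\theta:T_x(\theta)\le\hat c\}$.

### 2.3 Properties of the band

#### 2.3.1 Coverage

**Theorem 1** (Coverage) *Under (A1)–(A3), for all sample sizes and all distributions $\mu_x$,*

$$P\{\Delta(x)\in\hat C(x)\text{ for all }x\in\mathcal X\}\ge1-\alpha.$$

#### 2.3.2 Width

For $\kappa\ge2$ and a function $y$ on $\mathcal X$, define the truncated variation

$$V_\kappa(y)=\max_{x_0<\dots<x_l}\ \sum_{j=1}^l\min\{1,|y(x_j)-y(x_{j-1})|/B\}^\kappa,$$

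where the maximum is over increasing sequences in $\mathcal X$. Put $V=\max_d\mathbb EV_\kappa(Y_d-m_d)$. We always have $V\le N$.

**Theorem 2** (Width) *There are absolute constants $C$ and $a$ for which the following holds. Assume (A1)–(A3), and put*

$$p=\min_{x\in\mathcal X}Q(\mu_x;B/\log n),\qquad \lambda_n=\mathbb E\hat R_1+\mathbb E\hat R_2+\sqrt{\log(2/\alpha)/n}+\tau .$$

*If $Cp^{-a}\lambda_n\le1$, then with probability at least $1-2\alpha$ the band covers $\Delta$ and*

$$\max_{x\in\mathcal X}|\hat C(x)|\le Cp^{-a}B\lambda_n. \tag{4}$$

*Moreover, for every $\kappa\ge2$,*

$$\lambda_n\le C\sqrt{\{\kappa+\log(1+V)+\log(2/\alpha)\}/n}+\tau. \tag{5}$$

**Remark 1** Let $\tau=0$. Suppose that the paths of $\eta_d$ are Hölder with exponent $\gamma\in(0,1]$ and constant $H$, and that $O_d$ changes value at most $D$ times along the grid. Peak, bump and step outliers are of this form. With $\kappa=\max(2,1/\gamma)$ we have $V\le(H/B)^\kappa+D$, whatever the sizes and positions of the jumps. The width is then $O(n^{-1/2})$, uniformly in $N$, for every fixed outlier proportion $\varepsilon<1$. Without any regularity it is $O(\sqrt{\log(2N)/n})$, provided that $\log N=o(n)$.

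**Remark 2** Algorithm 1 uses neither $p$ nor $V$, so the band is honest and adapts to both. The clean proportion may also tend to zero as a small power of $n$.

#### 2.3.3 A weighted Bernstein inequality

Bernstein's inequality bounds the derivative of an entire function of exponential type by its size on the real line. The next result gives such a bound at the origin when the size is known only after multiplication by an unknown characteristic function.

**Theorem 3** (Weighted Bernstein inequality) *There are absolute constants $C$ and $a$ for which the following holds. Let $R>0$ and $0<\delta\le1/e$, and let $\mu$ be a probability distribution with $Q(\mu;R/\log(1/\delta))\ge p>0$. If $f$ is entire, $|f(z)|\le2e^{2R|\operatorname{Im}z|}$ and $\|f\varphi_\mu\|_R\le\delta$, then*

$$|f'(0)|\le Cp^{-a}R\,\delta. \tag{6}$$

**Remark 3** The idea is that $\varphi_\mu$ can be small on long intervals near frequency $r$ only if the concentration function of $\mu$ grows by a definite factor near the scale $1/r$. Since that function lies between $p$ and $1$, this happens at only $O(\log(e/p))$ dyadic scales. Each such scale costs a constant factor in (6).

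### 2.4 Unbounded curves

**Corollary 1** *Replace (A1) by $\mathbb E\eta_d(x)=0$ and $\mathbb E|\eta_d(x)|^q\le M^q$, with known $q>1$ and $M>0$. Assume (A2) and $Y=Y^*$. Run Algorithm 1 with $B=2Mn^{1/(2q)}$ and $\tau=2n^{-1/2}$, and extend the band by $2Mn^{-(q-1)/(2q)}$ on each side. Its coverage is at least $1-\alpha$. If the condition $Cp^{-a}\lambda_n\le1$ of Theorem 2 holds for this $B$ and $\tau$, then with probability at least $1-2\alpha$ it covers $\Delta$ and has width at most*

$$Cp^{-a}M\,n^{-(q-1)/(2q)}\sqrt{\kappa+\log(1+V)+\log(2/\alpha)}.$$

Here $B/\log n\to\infty$, so the noise need not have an atom.

### 2.5 Bands for one population

The two samples may be dependent, so both can be taken from a single sample $Y_i=m+\eta_i+O_i$ in which $\eta$ satisfies (A1) and $O(x)$ is independent of $\eta(x)$.

If the distribution of $O(x)$ is the same for all $x$, take $Y_{1i}=Y_i$ and $Y_{2i}\equiv Y_i(x_0)$ for a fixed $x_0\in\mathcal X$. Theorems 1 and 2 then give a band for $m(\cdot)-m(x_0)$. This determines the shape of the mean function under outliers that may all point upwards.

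If instead each $O(x)$ is symmetric about zero, take $Y_{1i}=Y_i$ and $Y_{2i}=-Y_i$. The same theorems give a band for $2m$.

## 3 Optimality

### 3.1 Lower bounds

It suffices to consider constant curves, so let $N=1$. Take independent samples with $n_1=n_2=n$, and let $Y=Y^*$ and $\alpha\le0.1$. We call $r$ a *lower bound* for a class of models if both of the following hold.

- Every interval with coverage $1-\alpha$ over the class has, under some member, length at least $r$ with probability at least $1/2$.
- Every estimator has, under some member, error at least $r/2$ with probability at least $1/3$.

**Theorem 4** (Lower bounds) *Assume (A2).*

*(i) For the class defined by (A1) and $Q(\mu;0)\ge p$, with $0<p\le1$, a lower bound is $cB\min\{1,1/(p\sqrt n)\}$.*

*(ii) For the class defined by the moment condition of Corollary 1 and $Q(\mu;0)\ge p$, with $0<p<1$, a lower bound is $c(p)Mn^{-(q-1)/(2q)}$.*

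*(iii) Let $0<p<1$, $0<\sigma\le B$ and $t=\sigma\log n/B$. If $t\ge t_0(p)$, then for the class defined by (A1) and $Q(\mu;\sigma)\ge p$, a lower bound is*

$$c(p)\,\frac{B}{\sqrt n}\cdot\frac{t}{\log(e+t)}.$$

**Remark 4** By (i) and (ii), the powers of $n$ in Theorem 2 and Corollary 1 are optimal, and polynomial growth in $1/p$ is necessary. Part (iii) shows that the scale $B/\log n$ in Theorem 2 is the right one. Indeed, $Q(\mu;\sigma/l)\ge Q(\mu;\sigma)/l$ for positive integers $l$. So for fixed $B$, $N$ and $p\in(0,1)$, the rate $n^{-1/2}$ is attainable over the class $Q(\mu;\sigma_n)\ge p$ if and only if $\sigma_n=O(1/\log n)$.

### 3.2 Comparison with M-estimation

No fixed tuning constant $k$ makes the Huber estimator consistent in this model, even when the outliers are symmetric. Put $b=\min(k/3,B/2)$ and take constant curves with $m_1=m_2=0$ and $\eta_2=0$. Let $\eta_1$ equal $2b$ with probability $1/3$ and $-b$ otherwise. Let $O=\pm(k-b)$ with probability $\varepsilon/2$ each, and $O=0$ otherwise, where $0<\varepsilon<1$.

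For constant curves, the B-spline M-estimator is the ordinary Huber location estimator. In the second sample it converges to zero. In the first, the Huber score $\psi_k$ satisfies

$$\mathbb E\psi_k(\eta_1+O)=\frac\varepsilon2\{(k-4b/3)+(b-k)\}=-\varepsilon b/6.$$

Since $\psi_k$ is 1-Lipschitz, the estimated difference stays at least $\varepsilon b/6-o_P(1)$ away from $\Delta=0$.

## 4 Applications

### 4.1 Peak, bump and step outliers with measurement error

When every measurement carries noise, $\mu_x$ need not have an atom. A dense design nevertheless restores the rate $n^{-1/2}$. Suppose that

$$Y_{di}(j/N)=X_{di}(j/N)+S_{di}(j/N)+e_{dij},\qquad X_{di}=m_d+\eta_{di},$$

where $X_{di}$, $S_{di}$ and the vector $(e_{dij})_j$ are independent. Assume also the following.

(B1) Assumption (A1) holds on $[0,1]$, and $|X_d(x)-X_d(x')|\le H|x-x'|^\gamma$, with known $H$ and $\gamma\in(0,1]$.

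(B2) $S_d$ is a step function with at most $D$ jumps. Its law does not depend on $d$, and $P(S_d\equiv0)\ge1-\varepsilon>0$.

(B3) The errors $e_{dij}$ are i.i.d. within each population, with a law that does not depend on $d$ or $n$. This law has median zero and a density bounded away from zero near zero.

The Normal–Slash and Normal–Cauchy mixtures of Lima et al. (2019) satisfy (B3).

Divide $[0,1]$ into $K=\lceil n^{1/(2\gamma)}\rceil$ equal intervals. In each interval, replace each curve by the median of its measurements, omitting the last design point if their number is even. Apply Algorithm 1 to these medians with $\tau=H/(B\sqrt n)$. Use each resulting interval throughout the corresponding part of $[0,1]$, after extending it by $2H/\sqrt n$ on each side.

**Corollary 2** *Assume (B1)–(B3) and $N\ge K$. The band covers $\Delta$ on all of $[0,1]$ with probability at least $1-\alpha$. Suppose in addition that $n_1\asymp n_2$ and $N\ge n^{1/(2\gamma)}(\log n)^3$. Then for all large $n$ its width is at most $C'n^{-1/2}$ with probability at least $1-2\alpha$. The constant $C'$ does not depend on $n$, on $N$, or on the sizes and positions of the jumps.*

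### 4.2 Location estimation under oblivious noise

The scalar problem of Diakonikolas et al. (2023, Lemma 3.1) is the case $N=1$, $q=2$ of Corollary 1, with $\mu(\{0\})\ge p$. For $0<\epsilon\le1$, the midpoint of our interval has error at most $\epsilon M$ with probability at least $1-2\alpha$ as soon as

$$n\ge Cp^{-a}\epsilon^{-4}\log^2(2/\alpha).$$

This replaces a sample size that is exponential in $1/\epsilon$ by a polynomial one. By Theorem 4(ii), the order $\epsilon^{-4}$ cannot be improved for fixed $p<1$.

## 5 Discussion

We have shown that the difference of the means of bounded curves can be inferred at the parametric rate under any proportion $\varepsilon<1$ of independent additive outliers, provided that the two samples share the outlier distribution. The last condition cannot simply be dropped. A clean value $0$ plus an outlier $B\cdot\mathrm{Bernoulli}(\varepsilon)$ has the same law as a clean value $B\cdot\mathrm{Bernoulli}(\varepsilon)$ with no outlier.

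Some questions remain open. We have not determined the best exponent $a$ in (4); Theorem 4 shows only that it is at least one. For fixed $\sigma>0$ and the class $Q(\mu;\sigma)\ge p$, running Algorithm 1 with $B$ replaced by $\max(B,\sigma\log n)$ gives width $O(n^{-1/2}\log n)$ for fixed $N$. This exceeds the lower bound by a factor $\log\log n$. Finally, the band is conservative. We claim no limiting distribution and have not studied its numerical performance.

## Appendix: Proofs

Write $\operatorname{sinc}z=\sin z/z$ and $\Lambda(u)=(1-|u|)_+$. Given $\mu$, let $\nu$ be the law of the difference of two independent draws from $\mu$. Its characteristic function is $W=|\varphi_\mu|^2$, and $\nu([-\sigma,\sigma])\ge Q(\mu;\sigma)^2$.

The Fourier transforms of $\Lambda(u)$ and $\operatorname{sinc}^2(u/2)$ are $\operatorname{sinc}^2(y/2)$ and $2\pi\Lambda(y)$. Hence, for real $u_1$ and $s>0$,

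$$\int W(u)\Lambda\Big(\frac{u-u_1}s\Big)du=s\int\cos(u_1y)\operatorname{sinc}^2(sy/2)\,d\nu(y), \tag{7}$$

$$\int_{u_1-s}^{u_1+s}W\le\frac1{0.9}\int W(u)\operatorname{sinc}^2\Big(\frac{u-u_1}{2s}\Big)du\le7s\,\nu([-1/s,1/s]). \tag{8}$$

The standard facts on subharmonic functions used below are in Ransford (1995).

### A.1 Proof of Theorem 3

The first lemma is a form of the classical Cartan estimate.

**Lemma 1** *Let $h$ be entire, let $u_1$ be real with $h(u_1)\ne0$, and suppose that $|h(z)|\le e^{E}|h(u_1)|$ for $|z-u_1|\le4s$. Let $\omega$ be a probability measure on $[u_1-s,u_1+s]$ such that $\int\log^+(s/|u-t|)\,d\omega(u)\le U$ for all real $t$. Then*

$$\log|h(u_1)|\le\tfrac12\log\int|h|^2d\omega+C(1+U)E.$$

*Proof* Translate so that $u_1=0$. The function $G=E+\log|h(0)|-\log|h|$ is nonnegative on the disc of radius $4s$, and $G(0)=E$. Dividing out the zeros $\zeta$ of $h$ by Blaschke factors gives

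$$G=G_0+\sum_\zeta g_\zeta,\qquad g_\zeta(z)=\log\frac{|16s^2-z\bar\zeta|}{4s|z-\zeta|},$$

with $G_0$ nonnegative and harmonic.

By Harnack's inequality, $G_0\le3G_0(0)$ on $[-s,s]$. The same holds for $g_\zeta$ when $|\zeta|\ge2s$. When $|\zeta|<2s$, we have $g_\zeta(0)\ge\log2$, and on $[-s,s]$,

$$g_\zeta(u)\le\log5+\log^+(s/|u-\operatorname{Re}\zeta|).$$

In every case the $\omega$-integral of a term is at most $C(1+U)$ times its value at zero. Thus $\int G\,d\omega\le C(1+U)E$, and Jensen's inequality gives the claim. ∎

*Proof of Theorem 3* By scaling, take $R=1$. Put $L=\log(1/\delta)\ge1$ and $h=f\operatorname{sinc}^2$. Since $\operatorname{sinc}^4u\le2\pi w_1(u)$,

$$h'(0)=f'(0),\qquad|h(z)|\le2e^{4|\operatorname{Im}z|},\qquad\int|h|^2W\le2\pi\delta^2.$$

Let $r_l=2^{-l}L/4$ for $l\ge0$. Fix an integer $J$, to be chosen later, such that $\rho=r_J\le1$. Define

$$\delta_1=\frac{4\delta}{p\sqrt\rho},\qquad v=\log^+\frac{|h|}{\delta_1},$$

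$$M(r)=\max_{|z|\le r}v(z),\qquad I(r)=\int\frac{v(u)\,du}{\max(r,|u|)^2}.$$

The function $v$ is continuous, nonnegative and subharmonic, and $v(z)\le2L+4|\operatorname{Im}z|$. Therefore $I$ is finite and nonincreasing, and $I(r_0)\le32$. No constant below depends on $J$.

*Step 1: from the line to discs.* We claim that

$$M(r)\le Cr\{1+I(r)\}\qquad(r>0). \tag{9}$$

In each half-plane, $v-4|\operatorname{Im}z|$ is subharmonic and bounded above. It is thus at most the Poisson integral of the values of $v$ on the real line. For $|z|\le r$, the sub-mean inequality bounds $v(z)$ by $(\pi r^2)^{-1}$ times the integral of $v$ over the square $[-2r,2r]^2$. The integral over this square of the Poisson kernel with boundary point $u$ is at most $4r$, and at most $Cr^3/u^2$ if $|u|\ge4r$. This proves (9).

*Step 2: good scales.* Put $y_l=1/(4r_l)=2^l/L$ and $A_l=\nu([-y_l,y_l])$. The sequence $A_l$ is nondecreasing and lies in $[p^2,1]$. For $j\ge0$, call $l$ *$j$-good* if

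$$A_{l+j+i}\le(1+10^{-3}2^{i/2})A_l\qquad\text{for all }i\ge0. \tag{10}$$

Suppose that $j\ge1$ and $l$ is not $j$-good. Then for some $i\ge0$,

$$\log A_{l+j+i}-\log A_l>\log(1+10^{-3}2^{i/2})\ge c(i+1)\ge c(i+j)/j.$$

Take the first such $l$ with its interval $[l,l+j+i)$, then the first such index beyond that interval, and so on. The intervals are disjoint and contain all indices that are not $j$-good. The total increase of $\log A_l$ is at most $2\log(1/p)$. Hence

$$\#\{l\ge0:l\text{ is not }j\text{-good}\}\le Cj\log(1/p). \tag{11}$$

*Step 3: a spread-out measure at a good scale.* Let $l$ be $j$-good with $l+j\le J$. Put $r=r_l$ and $s=2^{-j}r\ge\rho$, and let $|u_1|\le2r$. Denote the integral in (7) by $Z$.

On the right side of (7), the integrand is at least $3/4$ for $|y|\le y_l$. By (10), the set $y_l<|y|\le y_{l+j}$ has mass at most $10^{-3}A_l$. The set $y_{l+j+i}<|y|\le y_{l+j+i+1}$ has mass at most $10^{-3}2^{(i+1)/2}A_l$, and on it the integrand is at most $64\cdot4^{-i}$ in modulus. These sets together contribute less than $A_l/4$ in modulus. Thus $Z\ge sA_l/2$.

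Define the probability measure

$$d\omega(u)=Z^{-1}W(u)\Lambda((u-u_1)/s)\,du.$$

Since $2^i/s=y_{l+j+i+2}$, the bounds (8) and (10) give

$$\omega([t-2^{-i}s,\,t+2^{-i}s])\le28\cdot2^{-i/2}$$

for all real $t$ and all $i\ge0$. Summing over $i$ shows that $\omega$ satisfies the condition of Lemma 1 with an absolute constant $U$. Also,

$$\int|h|^2d\omega\le\frac{4\pi\delta^2}{sp^2}\le\delta_1^2. \tag{12}$$

*Step 4: $v$ is small on the line at a good scale.* With $l$, $j$, $r$ and $s$ as in Step 3, we claim that

$$\max_{|u|\le r}v(u)\le C2^{-j}M(4r). \tag{13}$$

This is trivial if $j\le2$ or $M(4r)=0$. So let $s\le r/8$ and $M=M(4r)>0$. Fix a real $u_0$ with $|u_0|\le r$, and consider the harmonic function $\chi(z)=\operatorname{Re}(z-u_0)^2/r^2$.

Let $u_1$ maximize $v-4M\chi$ on $[u_0-r,u_0+r]$, and let $S$ be the maximum. Then $0\le v(u_0)\le S\le v(u_1)\le M$. It follows that $\chi(u_1)\le1/4$, that is, $|u_1-u_0|\le r/2$.

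On the square $|\operatorname{Re}z-u_0|\le r$, $|\operatorname{Im}z|\le r$, we have

$$v(z)\le S+4M\chi(z)+5M|\operatorname{Im}z|/r. \tag{14}$$

Indeed, the right side is harmonic in the upper and lower halves of the square. It dominates $v$ on the real segment by the definition of $S$, and it is at least $M$ on the remaining sides. The maximum principle gives (14).

For $|z-u_1|\le4s$ we have $\chi(z)-\chi(u_1)\le6s/r$. So (14) yields

$$v(z)\le v(u_1)+44Ms/r.$$

If $v(u_1)=0$, then $v(u_0)=0$. Otherwise $v(u_1)=\log(|h(u_1)|/\delta_1)$, and Lemma 1 applies with $E=44Ms/r$ and the measure of Step 3. Together with (12), it gives $v(u_0)\le v(u_1)\le CMs/r$. This proves (13).

*Step 5: descent through the scales.* For $0\le l<J$, let $j_l$ be the largest $j\le J-l$ for which $l$ is $j$-good, with $j_l=0$ if there is none. Put $\beta_l=2^{-j_l}$. Then (13) holds at $r=r_l$ with $j=j_l$.

If $j_l=j$, then either $l=J-j$ or $l$ is not $(j+1)$-good. By (11),

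$$\sum_{l<J}\beta_l\le\sum_{j\ge0}2^{-j}\{1+C(j+1)\log(1/p)\}\le C\log(e/p).$$

By (13), (9) and the monotonicity of $I$,

$$I(r_{l+1})-I(r_l)\le\frac8{r_l}\max_{|u|\le r_l}v(u)\le C\beta_l\{1+I(4r_l)\}\le C\beta_l\{1+I(r_l)\}.$$

Therefore

$$1+I(\rho)\le33\prod_{l<J}(1+C\beta_l)\le Cp^{-C}.$$

Another use of (9) gives $M(\rho)\le C_1p^{-a_1}\rho$, with absolute constants $C_1\ge8$ and $a_1$.

Now choose the smallest $J$ for which $\rho\le p^{a_1}/C_1$. Since $r_0\ge1/4$, we have $\rho\ge p^{a_1}/(2C_1)$. Then $M(\rho)\le1$, so $|h|\le e\delta_1$ on the disc of radius $\rho$. Cauchy's estimate gives

$$|f'(0)|=|h'(0)|\le e\delta_1/\rho=4e\,\delta\,p^{-1}\rho^{-3/2}\le Cp^{-a}\delta.\qquad∎$$

### A.2 Proof of Theorem 1

Let $Z_d=\max_x\|\hat\varphi_{dx}-\mathbb E\hat\varphi_{dx}\|$. Symmetrization gives $\mathbb EZ_d\le2\mathbb E\hat R_d$. Changing one curve changes $Z_d-2\hat R_d$ by at most $6/n_d$. The bounded differences inequality (Boucheron et al. 2013, Theorem 6.2) therefore gives $P(Z_d>\hat c_d)\le\alpha/2$. So the event $\mathcal E=\{Z_1\le\hat c_1,\ Z_2\le\hat c_2\}$ has probability at least $1-\alpha$.

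Fix $x$ and drop it from the notation. Let $F_d\in\mathcal G$ be the law of $\eta_d$. By (A2), $Y_d^*$ has characteristic function $\varphi^*_d=\Phi(m_d)\varphi_{F_d}\varphi_\mu$. By (2) and (A3), $\|\hat\varphi_d-\varphi_d^*\|\le\hat c_d+\tau$ on $\mathcal E$.

For all $\theta$, $G_1$ and $G_2$,

$$|\varphi_1^*\varphi_{G_2}-\Phi(\theta)\varphi^*_2\varphi_{G_1}|=|f\varphi_\mu|,\qquad f=\Phi(\Delta-\theta)\varphi_{F_1}\varphi_{G_2}-\varphi_{F_2}\varphi_{G_1}. \tag{15}$$

Characteristic functions are bounded by one. Hence on $\mathcal E$ the norm in (3) differs from $\|f\varphi_\mu\|$ by at most $\hat c$. The choice $\theta=\Delta$, $G_d=F_d$ makes $f=0$. Thus $T_x(\Delta(x))\le\hat c$ for all $x$ on $\mathcal E$. ∎

### A.3 Proof of Theorem 2

**Lemma 2** *Let $\psi_1,\psi_2$ be characteristic functions of mean-zero distributions on $[-2B,2B]$. Let $t$ be real and $f=\Phi(t)\psi_1-\psi_2$. If $\|f\varphi_\mu\|\le\delta$, $0<\delta\le p^4/C$ and $Q(\mu;B/\log(1/\delta))\ge p$, then $|t|\le Cp^{-a}B\delta$.*

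*Proof* Take $B=1$. We first show that $|t|\le Cp^{-3/2}$. Since $|\psi_d(u)-1|\le2u^2$,

$$|f(u)|^2\ge\tfrac12|e^{itu}-1|^2-16u^4=1-\cos(tu)-16u^4. \tag{16}$$

For $0<s\le1$, define

$$g(y)=\frac1s\int\cos(uy)W(u)\Lambda(u/s)\,du=\int\operatorname{sinc}^2\{s(y-y')/2\}\,d\nu(y').$$

Then $g\ge0$. Also $g(0)\ge0.9p^2$, because $\nu([-1,1])\ge p^2$.

Suppose that $s|t|\ge1$. The second expression for $g$ gives $\sum_{l\ge1}g(lt)\le C$. So $g(lt)\le g(0)/2$ for some positive integer $l\le Cp^{-2}$. Since $1-\cos(lu)\le l^2(1-\cos u)$, the first expression gives

$$g(0)-g(t)\ge l^{-2}\{g(0)-g(lt)\}\ge cp^6.$$

We have $w_1\ge1/(2\pi)$ on $[-1,1]$. Together with (16), this yields

$$2\pi\delta^2\ge\int|f|^2W\Lambda(u/s)\,du\ge s(cp^6-16s^4).$$

Take $s=c_0p^{3/2}$ with $c_0$ small. The right side is then at least $cp^8$, which contradicts $\delta\le p^4/C$ for large $C$. Hence $|t|<1/s$.

Now put $R=1+|t|\le Cp^{-3/2}$. The function $f$ is entire, $|f(z)|\le2e^{2R|\operatorname{Im}z|}$, and $f'(0)=it$. Since $w_R\le Rw_1$,

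$$\|f\varphi_\mu\|_R\le\delta':=\sqrt R\,\delta\le1/e.$$

Moreover $R/\log(1/\delta')\ge1/\log(1/\delta)$. Theorem 3 therefore gives $|t|\le Cp^{-a}R^{3/2}\delta$, which proves the claim after enlarging $a$. ∎

We use the following inequality for vectors $v_i$ in a Hilbert space and independent random signs $\xi_i$ (Pinelis 1994):

$$P\Big(\Big\|\sum_i\xi_iv_i\Big\|\ge t\Big)\le2\exp\Big\{-t^2\Big/\Big(2\sum_i\|v_i\|^2\Big)\Big\}. \tag{17}$$

**Lemma 3** *For i.i.d. random functions $U_1,\dots,U_n$ on a finite subset of $[0,1]$, and $\kappa\ge2$,*

$$\mathbb E\max_x\Big\|\frac1n\sum_i\xi_i\Phi(U_i(x))\Big\|\le C\sqrt{\frac{\kappa+\log\{1+\mathbb EV_\kappa(U_1)\}}n}.$$

*Proof* Condition on the $U_i$. Let $\Omega(x)$ be the average over $i$ of the truncated variation of $U_i$ on the points up to $x$. It is nondecreasing, with final value $\bar V=n^{-1}\sum_iV_\kappa(U_i)$. For $x<x'$, (2) and Jensen's inequality give

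$$d(x,x')^2:=\frac1n\sum_i\|\Phi(U_i(x))-\Phi(U_i(x'))\|^2\le4\{\Omega(x')-\Omega(x)\}^{2/\kappa}.$$

So the diameter for $d$ is at most $2$, and the covering number at radius $\epsilon\le2$ is at most $1+\bar V(2/\epsilon)^\kappa$. By (17), Dudley's entropy bound applies to the norms of the increments (Ledoux and Talagrand 1991, Chapter 11). It bounds the conditional expectation by

$$Cn^{-1/2}\Big(1+\int_0^2\sqrt{\log(1+\bar V)+\kappa\log(2/\epsilon)}\,d\epsilon\Big).$$

Take expectations and apply Jensen's inequality. ∎

*Proof of Theorem 2* Subtracting $m_d$ from the curves does not change $\hat R_d$. So (5) follows from Lemma 3.

Changing one curve changes $\hat R_d$ by at most $2/n_d$. The bounded differences inequality therefore gives $2\hat c\le\delta:=C\lambda_n$ with probability at least $1-\alpha$. Since $\delta\ge n^{-1/2}$, we have $Q(\mu_x;B/\log(1/\delta))\ge p$ for every $x$. The hypothesis of the theorem ensures that $\delta\le p^4/C$.

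Work on the intersection of this event with $\mathcal E$. Suppose that $T_x(\theta)\le\hat c$, and let $G_1,G_2$ attain the minimum in (3). The function $f$ in (15) then satisfies $\|f\varphi_{\mu_x}\|\le2\hat c\le\delta$. The products $\varphi_{F_1}\varphi_{G_2}$ and $\varphi_{F_2}\varphi_{G_1}$ are characteristic functions of mean-zero distributions on $[-2B,2B]$. Lemma 2 gives $|\theta-\Delta(x)|\le Cp^{-a}B\delta$, and (4) follows. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1* Let $\eta'_d$ be $\eta_d$ clipped to $[-B/2,B/2]$. Then

$$P\{\eta_d'(x)\ne\eta_d(x)\}\le n^{-1/2},\qquad|\mathbb E\eta'_d(x)|\le M^q(B/2)^{1-q}=Mn^{-(q-1)/(2q)}.$$

Thus (A1)–(A3) hold with mean functions $m_d+\mathbb E\eta_d'$, variation $\eta'_d-\mathbb E\eta'_d$, and $\tau=2n^{-1/2}$. Apply Theorems 1 and 2. The extension of the band accounts for the change in the mean functions. Lemma 3 may still be applied to $Y_d-m_d$, so (5) holds with the original $V$. ∎

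*Proof of Corollary 2* Let $x_b$ be the midpoint of the $b$-th interval. Let $\tilde Y_{dib}$, $\tilde O_{dib}$ and $\tilde e_{dib}$ be the medians of $Y$, $S+e$ and $e$ over its retained design points. The median is translation equivariant and 1-Lipschitz for the maximum norm, so

$$|\tilde Y_{dib}-X_{di}(x_b)-\tilde O_{dib}|\le HK^{-\gamma}\le Hn^{-1/2}.$$

The variable $\tilde O_{dib}$ is independent of $X_{di}$, and its law does not depend on $d$. Hence (A1)–(A3) hold for the medians with the stated $\tau$. Also $|\Delta(x)-\Delta(x_b)|\le2Hn^{-1/2}$ on the $b$-th interval. Theorem 1 gives the coverage.

For the width, constants may depend on the quantities in (B1)–(B3), on $\alpha$, and on the bound for the ratio of the sample sizes. For large $n$, each median uses at least $(\log n)^3/2$ points. By (B3) and Hoeffding's inequality, for all small $t>0$,

$$P(|\tilde e_{dib}|>t)\le2\exp\{-ct^2(\log n)^3\}. \tag{18}$$

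Taking $t=B/(2\log n)$ and using (B2) shows that $p\ge(1-\varepsilon)/2$ for large $n$.

It remains to prove that $\mathbb E\hat R_d=O(n^{-1/2})$. Drop the index $d$. Put $Y^\circ_{ib}=X_i(x_b)+S_i(x_b)$ if $S_i$ is constant on the $b$-th interval, and $Y^\circ_{ib}=\tilde Y_{ib}$ otherwise. The sequence $b\mapsto Y^\circ_{ib}-X_i(x_b)$ changes value at most $3D$ times. So $V_\kappa(Y_i^\circ)\le(H/B)^\kappa+3D$ for $\kappa=\max(2,1/\gamma)$. By Lemma 3, the curves $Y^\circ_i$ contribute $O(n^{-1/2})$.

The remainders $v_{ib}=\Phi(\tilde Y_{ib})-\Phi(Y^\circ_{ib})$ satisfy

$$\|v_{ib}\|\le\min\{2,(Hn^{-1/2}+|\tilde e_{ib}|)/B\}.$$

By (18) and a union bound, $\mathbb E\max_{i,b}\|v_{ib}\|=O(1/\log n)$. By (17) and a union bound over $b$, the remainders contribute at most

$$C\sqrt{\log(2K)/n}\ \mathbb E\max_{i,b}\|v_{ib}\|=o(n^{-1/2}).$$

Thus $\lambda_n=O(n^{-1/2})$, and Theorem 2 applies. ∎

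### A.5 Proof of Theorem 4

In each case we give two models with the same $\mu$ and with $m_2=\eta_2=0$. They differ in the law $F_0$ or $F_1$ of the clean value in the first sample, and they satisfy

$$\chi^2(F_1*\mu\,\|\,F_0*\mu)\le1/(5n). \tag{19}$$

The total variation distance between the two laws of the data is then at most $\frac12(e^{1/5}-1)^{1/2}<1/4$. Under the first model, an honest interval contains both values of $\Delta$ with probability at least $1-2\alpha-1/4\ge1/2$. Also, any test between the two models has an error probability of at least $3/8$. So the difference between the means of $F_1$ and $F_0$ is a lower bound.

*(i) and (ii).* For $p<1$ and $b>0$, put

$$\mu(\{kb\})=p\Big(\frac{1-p}{1+p}\Big)^{|k|},\qquad k\in\mathbb Z.$$

Let $F_0$ be the point mass at zero, and let $F_1$ put mass $\zeta$ at $b$ and $1-\zeta$ at zero. The ratio $\mu(\{(k-1)b\})/\mu(\{kb\})$ equals $(1+p)/(1-p)$ for $k\ge1$, and equals the reciprocal for $k\le0$. Computing its variance under $\mu$ shows that the divergence in (19) is $4\zeta^2p^2/(1-p^2)$. The means differ by $\zeta b$.

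For (i) with $p\le1/2$, take $b=B$ and $\zeta=\min\{1,1/(6p\sqrt n)\}$. For (i) with $p>1/2$, use no outliers and compare $B$ times a Bernoulli variable with parameters $1/2$ and $1/2+1/(5\sqrt n)$.

For (ii), take $\zeta=\sqrt{1-p^2}/(5\sqrt n)$ and $b=M(2\zeta)^{-1/q}$. The $q$-th absolute central moment of $F_1$ is at most $2\zeta b^q=M^q$.

*(iii).* Let $g(y)=(1-\cos y)/(\pi y^2)$ and

$$g_0(y)=\tfrac12g(y)+\tfrac14g(y-\pi)+\tfrac14g(y+\pi).$$

This density is at least $1/\{\pi(|y|+\pi)^2\}$. Its characteristic function $\Lambda(u)(1+\cos\pi u)/2$ is Lipschitz and vanishes outside $[-1,1]$.

Choose $\sigma_0=c(p)\sigma\le\sigma$ so that $g_0$, rescaled by $\sigma_0$, gives mass at least $2p/(1+p)$ to $[-\sigma/2,\sigma/2]$. Let $k$ be the largest odd integer not exceeding $\log n/\{8\log(e+t)\}$. Since $t_0(p)\le t\le\log n$, for large $t_0(p)$ we have

$$k\ge\frac{\log n}{16\log(e+t)},\qquad s:=\sigma_0k\ge B.$$

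Let $\mu$ be the mixture of $g_0$ rescaled by $\sigma_0$ and by $s$, with weights $(1+p)/2$ and $(1-p)/2$. Then $Q(\mu;\sigma)\ge p$. The function $\varphi_\mu$ vanishes outside $[-1/\sigma_0,1/\sigma_0]$ and has Lipschitz constant at most $Cs$. The density of $\mu$ is at least $c(p)/\{s(1+y^2/s^2)\}$.

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. With $b=B/(4k)$ and $0<\zeta\le n^{-1/2}$, define

$$\Pi(y)=\frac{\mathcal T_k(y)^2}{ky},\qquad y(u)=\frac{\sigma_0\sin(bu)}{2b},\qquad f(u)=i\zeta\,\Pi(y(u)).$$

The polynomial $\Pi$ is odd, has degree $2k-1$, and satisfies $\Pi'(0)=k$. So $f$ is the Fourier transform of a real signed measure $\Xi$ on $[-B/2,B/2]$, with total mass zero and first moment $\zeta s/2$.

The absolute values of the coefficients of $\mathcal T_k$ sum to at most $3^k$, and $\sigma_0/(2b)=2s/B\ge1$. Hence the total variation of $\Xi$ is at most

$$\zeta(6s/B)^{2k}\le\zeta(e+t)^{2k}\le\zeta n^{1/4}\le1.$$

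Let $F_0$ and $F_1$ be the negative and positive parts of $\Xi$, each completed to a probability distribution by a mass at zero. This mass is the same for both and is at least $1/2$. Then $F_1-F_0=\Xi$, both models satisfy (A1), and the density of $F_0*\mu$ is at least half that of $\mu$.

For $|y|\le1/2$ we have $|\mathcal T_k(y)|\le\min(1,2k|y|)$ and $|\mathcal T_k'(y)|\le2k$. For $|u|\le1/\sigma_0$ we have $c\sigma_0|u|\le|y(u)|\le1/2$ and $|y'(u)|\le\sigma_0/2$. Consequently, on the support of $\varphi_\mu$,

$$|f(u)|+s^{-1}|f'(u)|\le\frac{C\zeta}{1+s|u|}.$$

The lower bound on the density and Plancherel's identity now give

$$\chi^2(F_1*\mu\,\|\,F_0*\mu)\le C(p)\,s\int\big\{|f\varphi_\mu|^2+s^{-2}|(f\varphi_\mu)'|^2\big\}du\le C(p)\zeta^2.$$

Taking $\zeta=c(p)/\sqrt n$ ensures (19). The means differ by

$$\zeta s/2\ge c(p)\,\frac{\sigma\log n}{\sqrt n\,\log(e+t)},$$

which is the claimed bound. ∎
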